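\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\herd}{\operatorname{herd}}
\newcommand{\vb}{\operatorname{vb}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\custompar}[1]{\medskip\noindent{\bf #1.}\:}

\title{Herding Without Dependence on the Number of Examples:\\ A Steinitz Theorem for Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Example-ordering methods such as GraB and CD-GraB rest on the herding problem: order $N$ vectors of Euclidean length at most one so that every centered prefix sum is small in the maximum norm. For vectors spanning $d$ dimensions, the best bounds in the literature are $O(\sqrt{\log N})$ and $O(\sqrt d)$. We prove the bound $O(\sqrt{\log d})$ for every $N$. In an arbitrary norm we obtain $O(\sqrt{\log d})$ times the mean norm of a Gaussian vector. Consequently, the Steinitz constant of \emph{every} $d$-dimensional norm is within a factor $O(\log^3 d)$ of its vector balancing constant. The proof treats an ordering as a schedule in which frequent directions correct the errors of rare ones. Its main new tool is a Koml\'os-type theorem in which an adversary chooses arbitrary unit vectors from a fixed sequence of orthogonal subspaces.
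\end{abstract}

\section{Introduction}\label{sec:intro}

The order in which SGD visits its examples affects how fast it converges. Lu et al.~\cite{grab} quantified this through the \emph{herding problem}~\cite{harvey}: an order is good when the prefix sums of the centered gradients stay small. Cooper et al.~\cite{cdgrab} carried the idea to distributed training. Both analyses write the herding bound as $\tilde O(1)$. In~\cite{cdgrab} it has order $\sqrt{\log d\,\log N}$, for $N$ examples in dimension $d$.

Herding is the rearrangement problem of Steinitz~\cite{steinitz}, and his theorem says that the optimal bound stays finite as $N$ grows. The price of removing $N$, however, has been a power of the dimension. Banaszczyk's Gaussian method~\cite{ban12} adapts to the norm and gives $O(\sqrt{\log N})$ in the maximum norm, but it pays for a union bound over prefixes. The recent Euclidean Steinitz theorem~\cite{openai} removes $N$ at no cost in the Euclidean norm, but in the maximum norm it gives only $O(\sqrt d)$. This leaves a basic question:

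\begin{center}
\textit{Can arbitrarily many vectors be ordered about as well as their total sum can be balanced?}
\end{center}

We show that they can, up to logarithms of the dimension, in every norm. For the norm used in example ordering, \textbf{every family of unit vectors spanning $d$ dimensions has an order with herding bound $O(\sqrt{\log d})$}. Since $d\le N$, this contains Banaszczyk's bound, and it improves the $N$-independent bound exponentially. In summary, we:
\begin{itemize}
\item Prove that a player who may move freely in each of a fixed sequence of orthogonal subspaces can keep the final position in $[-144,144]^n$, although an adversary adds a unit vector of that subspace after every move (Theorem~\ref{thm:cube});
\item Turn strategies of this kind into orderings, with a loss that does not depend on $N$ (Section~\ref{sec:method} and Theorem~\ref{thm:main});
\item Deduce the $O(\sqrt{\log d})$ herding bound, and determine the Steinitz constant of every norm up to a factor $O(\log^3 d)$ (Corollaries~\ref{cor:infty} and~\ref{cor:all}).
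\end{itemize}
These are existence results. We do not decide whether the herding bound in the maximum norm is an absolute constant (Section~\ref{sec:conclusion}).

\section{Preliminaries and Related Work}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $B(V)=B\cap V$ for a subspace $V$. The standard Gaussian measure on a space or subspace is $\gamma$, and $g$ is a standard Gaussian vector. A \emph{body} is a compact convex set, symmetric about $0$, with nonempty interior in the space under discussion. The letter $C$ denotes absolute constants. The \emph{Gaussian mean} of a norm on $\R^d$ is $\ell=\E\|g\|$.

\custompar{Herding} For vectors $z_1,\dots,z_N$ with mean $\bar z$, let
\[
\herd(z;\|\cdot\|)=\min_{\pi}\ \max_{m\le N}\ \Big\|\sum_{j=1}^m\big(z_{\pi(j)}-\bar z\big)\Big\|,
\]
where $\pi$ ranges over permutations. Example ordering uses $|z_j|\le1$ and the norm $\|\cdot\|_\infty$.

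\custompar{Signed herding} The usual route to an order is to sign a given sequence so that all signed prefix sums are small, and then to reorder by the signs~\cite{chobanyan,harvey}. This is how the bounds of~\cite{ban12,openai} and the algorithm of~\cite{djj} produce orders. GraB and CD-GraB use it with the online signs of~\cite{als,dm}, and online algorithms now attain $O(\sqrt{\log N})$~\cite{krr,adenali}. In the maximum norm the signed problem has no constant bound: Kintali~\cite{kintali} proved a lower bound $\Omega(\sqrt{\log\log N})$. We sign only sequences of length polynomial in $d$.

\custompar{The Koml\'os theorem} Guo, Fang and Lu~\cite{gfl} proved that the \emph{total} signed sum of unit vectors can be made $O(1)$ in the maximum norm. They start from a nearly translation-invariant density on the cube, building on Smirnov and Vershynin~\cite{sv}. Karingula and Lovett~\cite{kl} recast the proof: attach a label to each sample, and pull back convex combinations that preserve the law of the label. Bandeira~\cite{bandeira} gave a version based on Dirichlet energy. Our proof of Theorem~\ref{thm:cube} takes its starting density and its label-and-pullback scheme from~\cite{kl}. The new step is the choice of label, which handles a whole subspace at once.

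\subsection{The results that we use}

\begin{fact}[Grinberg and Sevastyanov~\cite{gs}]\label{fact:gs}
If $z_1,\dots,z_N$ lie in the unit ball of a norm on an $n$-dimensional space, then $\herd(z;\|\cdot\|)\le2n$.
\end{fact}

\begin{fact}[Banaszczyk~\cite{ban98,ban12}]\label{fact:ban}
Let $v_1,\dots,v_n\in B$ have mean $\bar v$, and let $E$ be a body with $\gamma(E)\ge1/2$.
\begin{enumerate}
\item[(a)] For every $x\in[0,1]^n$ there is $\chi\in\{0,1\}^n$ with $\sum_i(\chi_i-x_i)v_i\in CE$.
\item[(b)] In some order, all prefix sums of the vectors $v_i-\bar v$ lie in $C\big(E+\sqrt{\log(2n)}\,B\big)$.
\end{enumerate}
\end{fact}

Part (a) combines~\cite{ban98} with the rounding argument of~\cite{lsv}. For (b), the theorem of~\cite{ban12} keeps all signed prefix sums in a constant dilate of any body of measure at least $1-1/(2n)$. One combines it with Chobanyan's reduction~\cite{chobanyan} and the isoperimetric inequality $\gamma(E+tB)\ge1-e^{-t^2/2}$.

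\begin{fact}[Talagrand~\cite{talagrand}]\label{fact:tal}
For every norm on $\R^d$ there are vectors $\vartheta_1,\vartheta_2,\dots$ with $|\vartheta_j|\le C\ell/\sqrt{\log(j+1)}$ such that $\|x\|\le\sup_j|\ip{\vartheta_j}{x}|$ for all $x$.
\end{fact}

For bodies $A,Q\subset\R^d$, the \emph{vector balancing constant} $\vb(A,Q)$ is the supremum of $\min_{\varepsilon_j=\pm1}\|\sum_j\varepsilon_jz_j\|_Q$ over finite families in $A$. The last fact is needed only for Corollary~\ref{cor:all}.

\begin{fact}[Dadush, Nikolov, Talwar and Tomczak-Jaegermann~\cite{dntt}]\label{fact:dntt}
There is an invertible linear map $S$ with $A\subset SB$ and $\E\|Sg\|_Q\le C\log^{5/2}(2d)\,\vb(A,Q)$.
\end{fact}

\section{Steered Schedules: Ordering Arbitrarily Many Examples}\label{sec:method}

We first explain what goes wrong for long sequences (Section~\ref{sec:issues}). We then introduce the game that repairs it (Section~\ref{sec:steer}) and give the construction (Section~\ref{sec:full}).

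\subsection{Issues with long sequences}\label{sec:issues}

Fact~\ref{fact:ban}(b) is adequate for polynomially many vectors, so it is natural to cut the data into blocks of that size. But a direction carried by few examples cannot be balanced inside every block. Its error persists over many blocks and must be handled at a slower time scale. There can be $d$ such scales. If each contributes an error of unit length, in mutually orthogonal directions, then one coordinate of the total can reach $\sqrt d$. The fast scales therefore have to react to the errors of the slow ones.

\subsection{Our solution: steering along fixed subspaces}\label{sec:steer}

An ordering has the means to react. If a direction is carried by many examples, then running some of them slightly early and others slightly late moves the prefix sum along that direction. We describe what such moves can achieve by a game. In round $b$ a player adds any vector of a subspace $V_b$, and an adversary then adds a vector of $B(V_b)$. A winning strategy is recorded by convex sets of safe positions.

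\begin{definition}[\textbf{Steerable norm}]\label{def:steer}
Let $V_1,\dots,V_L$ be mutually orthogonal subspaces. A \emph{steering chain} is a sequence of convex sets $D_0=\{0\}$ and $D_b\subset V_1\oplus\dots\oplus V_b$ such that
\[
\text{for every }y\in D_{b-1}\text{ there is }c\in V_b\text{ with }\quad y+c+B(V_b)\subset D_b .
\]
A norm on $\R^d$ is \emph{$\beta$-steerable} if every such sequence of subspaces has a steering chain with $\|y\|\le\beta$ and $|y|\le204\sqrt d$ for all $y\in D_L$.
\end{definition}

The Euclidean condition only keeps the moves $c$ of polynomial size. Taking $L=1$ and $V_1=\R^d$ shows that $\|x\|\le\beta|x|$.

The subspaces are fixed before play begins. This is where we use the freedom to choose the order: we spread the examples so evenly that the eigenspaces of one Gram matrix describe every part of the sequence.

By Fact~\ref{fact:ban}(b), the error at one scale is a point of a body $E$ of our choice plus a vector of length $O(\sqrt{\log d})$. We steer against the two parts separately. The first costs $O(\ell)$ over all scales together, and the second costs $O(\beta\sqrt{\log d})$.

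\subsection{The full construction}\label{sec:full}

After centering, halving and discarding zero vectors, we have $v_1,\dots,v_N\in\R^d$ with $0<|v_i|\le1$ and $\sum_iv_i=0$. Let $R=(C_0d)^{10}$, where $C_0$ is a sufficiently large even integer, and let $\rho=\sqrt{\log R}$. For $s\ge0$, the \emph{cells} of the grid $\Gamma_s=R^{-s}\Z$ are the closed intervals between consecutive points. A function on $\R$ is \emph{$s$-linear} if it has period $1$ and is affine on every cell of $\Gamma_s$. All choices below are made with period $1$.

\custompar{Bands} Let $G=\sum_iv_iv_i^\top$. For $b\ge0$, the \emph{band} $V_b$ is the sum of the eigenspaces of $G+I$ with eigenvalues in $[R^b,R^{b+1})$. Its orthogonal projection is $P_b$. At most $d$ bands are nonzero.

\custompar{Classes} Let $\cK$ consist of $3$, one sufficiently large integer $k_\infty$, and all $k\ge3$ with $|k-b|\le21$ for some nonzero band $V_b$. Thus $|\cK|\le45d$. Call $k\in\cK$ \emph{active} if $|k-b|\le20$ for some nonzero band. Lemma~\ref{lem:classes} partitions the examples into \emph{classes} $\cC_k$, $k\in\cK$. Class $k$ has at most $2dR^{k+1}$ members, and they are almost orthogonal to the bands $b\le k-21$.

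\custompar{Schedules} Example $i$ will occur at the times $T_i+\Z$, so its count is $X_i(t)=\lfloor t-T_i\rfloor$. The function
\[
y(t)=\sum_iX_i(t)v_i
\]
has period $1$. If we sort the examples by $T_i\bmod1$, every prefix sum equals $y(t)-y(0)$ for some $t$. It therefore suffices to bound $y$.

We process the classes in increasing order. Each band has a \emph{control} $c_b:\R\to V_b$, defined in (\ref{eq:control}) below. Class $k$ is handled in three steps.
\begin{enumerate}
\item \textbf{Plan.} Give each $i\in\cC_k$ the fractional count
\[
x_i(t)=t+\ip{v_i}{h_k(t)},\qquad h_k=\sum_{24\le b\le k+10}G^{-1}c_b ,
\]
where $G^{-1}$ is the inverse of $G$ on $V_b$.
\item \textbf{Round.} Choose the times $T_i$ by Lemma~\ref{lem:round}. The error is $e_k=\sum_{i\in\cC_k}(X_i-x_i)v_i$.
\item \textbf{Smooth.} For $b\ge k-20$, put $s(k,b)=\max(k+6,b-15)$. Obtain $\tilde X_{i,b}$ from $X_i$ by replacing each jump with a linear ramp of duration $R^{-s(k,b)}$. The ramp lies just after the jump if $\sigma_{i,b}=1$ and just before it if $\sigma_{i,b}=-1$. Lemma~\ref{lem:ramp} chooses these signs. Let $\tilde e_{k,b}=\sum_{i\in\cC_k}(\tilde X_{i,b}-x_i)P_bv_i$.
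\end{enumerate}
The control cancels the errors of much slower classes and adds a \emph{steering term} $a_b$. The errors of nearby classes form the \emph{noise} $\xi_b$:
\begin{equation}\label{eq:control}
c_b=a_b-\sum_{k\le b-21}\tilde e_{k,b},\qquad\qquad \xi_b=\sum_{|k-b|\le20}\tilde e_{k,b}.
\end{equation}
The term $a_b$ is the player's reply to $\xi_{b-51},\xi_{b-102},\dots$, and it is zero for $b<25$ (Appendix~\ref{app:main}). Smoothing leaves the residual
\begin{equation}\label{eq:residual}
r=\sum_ir_i,\qquad r_i=\sum_{b\ge k-20}(X_i-\tilde X_{i,b})P_bv_i\quad(i\in\cC_k).
\end{equation}
We will show that $y$ is within Euclidean distance $2$ of $\sum_b(a_b+\xi_b)+r$.

\section{Herding Analysis}\label{sec:theory}

Our first result says that the steering game in the maximum norm has bounded value, whatever the number and the dimensions of the subspaces.

\begin{theorem}\label{thm:cube}
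Any mutually orthogonal subspaces $V_1,\dots,V_L$ of $\R^n$ have a steering chain with $D_L\subset[-144,144]^n$.
\end{theorem}

Our main result converts steering into ordering.

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a $\beta$-steerable norm on $\R^d$ with Gaussian mean $\ell$. For every $N$ and all $z_1,\dots,z_N\in B$,
\[
\herd(z;\|\cdot\|)\le C\big(\ell+\beta\sqrt{\log(2d)}\big).
\]
Every norm is $20\ell$-steerable, so the right-hand side may always be replaced by $C\ell\sqrt{\log(2d)}$.
\end{theorem}

In the maximum norm, the second statement alone would give $O(\log d)$. With Theorem~\ref{thm:cube}, the two square roots add instead of multiplying.

\begin{corollary}\label{cor:infty}
Let $z_1,\dots,z_N\in\R^n$ have Euclidean norm at most $1$ and span a subspace of dimension $d\ge1$. Then there is a permutation $\pi$ with
\[
\max_{m\le N}\Big\|\sum_{j=1}^m\big(z_{\pi(j)}-\bar z\big)\Big\|_\infty\le C\sqrt{\log(2d)} .
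\]
\end{corollary}

For bodies $A,Q\subset\R^d$, let $\herd(A,Q)$ be the supremum of $\herd(z;\|\cdot\|_Q)$ over finite families in $A$. Up to a factor of two, $\herd(Q,Q)$ is the classical Steinitz constant of $\|\cdot\|_Q$.

\begin{corollary}\label{cor:all}
For all bodies $A,Q\subset\R^d$,
\[
\tfrac12\vb(A,Q)\ \le\ \herd(A,Q)\ \le\ C\log^3(2d)\,\vb(A,Q).
\]
\end{corollary}

All four statements are proved in Appendix~\ref{app:proofs}.

\section{Conclusion and Future Work: Toward a Constant Herding Bound}\label{sec:conclusion}

The herding bound behind example ordering is $O(\sqrt{\log d})$ for any number of examples. In every norm, ordering is at most a polylogarithmic factor harder than balancing a single sum.

Three questions remain. First, we know no lower bound for Corollary~\ref{cor:infty} that grows with $d$. When $N$ is polynomial in $d$, our bound has the same order as Banaszczyk's, and a constant bound would need a new idea in that range. Second, we have not shown how to find our orders efficiently. Third, our examples may be permuted freely, so the theorem does not cover the parallel herding problem of~\cite{cdgrab}, in which each worker keeps its own data.

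\begin{thebibliography}{99}
\small
\bibitem{adenali} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.
\bibitem{als} R.~Alweiss, Y.~P.~Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
\bibitem{ban98} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12(4):351--360, 1998.
\bibitem{ban12} W.~Banaszczyk. On series of signed vectors and their rearrangements. \emph{Random Structures \& Algorithms}, 40(3):301--316, 2012.
\bibitem{bandeira} A.~S.~Bandeira. A simplification of the solution to the Koml\'os conjecture. \emph{Randomstrasse 101}, September 2026.
\bibitem{chobanyan} S.~Chobanyan. Convergence a.s.\ of rearranged random series in Banach space and associated inequalities. In \emph{Probability in Banach Spaces 9}, 1994.
\bibitem{cdgrab} A.~F.~Cooper, W.~Guo, K.~Pham, T.~Yuan, C.~F.~Ruan, Y.~Lu, and C.~De~Sa. Coordinating distributed example orders for provably accelerated training. In \emph{NeurIPS}, 2023.
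\bibitem{dntt} D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann. Balancing vectors in any norm. In \emph{FOCS}, 2018.
\bibitem{djj} K.~Dutta, A.~V.~Jha, and H.~Jiang. Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355, 2026.
\bibitem{dm} R.~Dwivedi and L.~Mackey. Kernel thinning. arXiv:2105.05842, 2021.
\bibitem{gs} V.~S.~Grinberg and S.~V.~Sevastyanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 14:125--126, 1980.
\bibitem{gfl} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{harvey} N.~Harvey and S.~Samadi. Near-optimal herding. In \emph{COLT}, 2014.
\bibitem{kl} S.~R.~Karingula and S.~Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.
\bibitem{kintali} S.~Kintali. On the fixed-order strong Koml\'os conjecture. Manuscript, 2026. As reported in~\cite{kl}.
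\bibitem{krr} J.~Kulkarni, V.~Reis, and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, 2024.
\bibitem{lsv} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160, 1986.
\bibitem{grab} Y.~Lu, W.~Guo, and C.~De~Sa. GraB: Finding provably better data permutations than random reshuffling. In \emph{NeurIPS}, 2022.
\bibitem{openai} OpenAI. The Euclidean Steinitz--Bergstr\"om theorem. Preprint, github.com/openai/math, 2026.
\bibitem{sv} G.~Smirnov and R.~Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
\bibitem{steinitz} E.~Steinitz. Bedingt konvergente Reihen und konvexe Systeme. \emph{J.\ Reine Angew.\ Math.}, 143:128--175, 1913.
\bibitem{talagrand} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Mathematica}, 159:99--149, 1987.
\end{thebibliography}

\appendix

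\section{Glossary}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Explanation}\\
\midrule
$\ell$, $\beta$ & Gaussian mean and steering constant of the norm\\
$R$, $\rho$, $\Gamma_s$ & Scale ratio $(C_0d)^{10}$; $\sqrt{\log R}$; the grid $R^{-s}\Z$\\
$V_b$, $P_b$ & Band $b$ and its projection\\
$\cC_k$, $G_k$ & Class $k$ and its Gram matrix $\sum_{i\in\cC_k}v_iv_i^\top$\\
$x_i$, $X_i$, $\tilde X_{i,b}$ & Planned, actual and smoothed counts of example $i$\\
$e_k$, $\tilde e_{k,b}$ & Rounding error of class $k$, and its smoothed part in band $b$\\
$c_b$, $a_b$, $\xi_b$ & Control, steering term and noise of band $b$\\
$r$ & Residual left by smoothing\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof Results}\label{app:proofs}

We first prove two steering results (Appendices~\ref{app:cube} and~\ref{app:gauss}). We then build the classes, round one class, and bound the residual (Appendices~\ref{app:classes}--\ref{app:ramp}). Appendix~\ref{app:main} combines these steps. Inequalities between powers of $R$ and polynomials in $d$ hold by the choice of $C_0$, and the constants $C$ in the lemmas do not depend on $C_0$.

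\subsection{Steering in the cube: proof of Theorem~\ref{thm:cube}}\label{app:cube}

The \emph{affinity} of two probability laws with densities $p,q$ is $\int\sqrt{pq}$. Applying the same measurable map to both laws cannot decrease it. If it equals $A$, their total variation distance is at most $\sqrt{1-A^2}$.

\begin{proof}
We may assume that $V_1,\dots,V_L$ are nonzero. Let $V_0$ be the orthogonal complement of their sum, and let $H_b=V_0\oplus\dots\oplus V_b$. Put $D'_L=[-6,6]^n$ and
\[
D'_{b-1}=\big\{y\in H_{b-1}:\ y+c+\tfrac1{24}B(V_b)\subset D'_b\text{ for some }c\in V_b\big\}.
\]
These sets are compact, convex and symmetric. It suffices to show that $D'_0$ is nonempty. It then contains $0$, and $D_b=24D'_b\cap V_0^\perp$ is the required chain.

For $b=L,\dots,0$ we construct a bounded random vector $X\in H_b$ and a random label $\Lambda$. Given $\Lambda$, the vector $X$ has a density on $H_b$, and:
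\begin{enumerate}
\item[(i)] For every unit $u\in H_b$, the laws of $(X,\Lambda)$ and $(X+u,\Lambda)$ have affinity at least $23/24$.
\item[(ii)] If a probability law $Q$ is absolutely continuous with respect to the law of $(X,\Lambda)$ and gives $\Lambda$ the same marginal, then $\E_QX\in D'_b$.
\end{enumerate}
Property (ii) at $b=0$, applied to the law itself, finishes the proof.

\custompar{The start} For $b=L$, take a constant label and the density $f^2$ of~\cite{kl}, where $f(x)=\prod_j\frac1{12}(6-|x_j|)_+$. Mixed terms vanish by symmetry, so $\int\ip{u}{\nabla f}^2=|u|^2/12$. Hence $\int(f(x+u)-f(x))^2dx\le1/12$ for unit $u$, which is (i). Property (ii) holds because the cube is closed and convex.

\custompar{The new label} Given $(X,\Lambda)$ at stage $b\ge1$, write $X=Y+Z$ with $Y\in H_{b-1}$ and $Z\in V_b$. Let $Z'$ be a conditionally independent copy of $Z$ given $(Y,\Lambda)$. Toss an independent fair coin, and set
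\[
W=Z'-Z\ \text{ on heads},\qquad W=0\ \text{ on tails}.
\]
The new vector is $Y$ and the new label is $(\Lambda,W)$. Given $\Lambda$ and heads, $(Y,W)$ has a joint density, so $Y$ has a density given the new label.

\custompar{Property (i)} Fix a unit $u\in H_{b-1}$. Let $p(y)$ be the density of $Y$ given $\Lambda$, and let $a(y)\in[0,1]$ be the affinity between the conditional laws of $Z$ at $Y=y$ and at $Y=y-u$, given $\Lambda$. The old affinity is
\[
\E_\Lambda\int\sqrt{p(y)p(y-u)}\;a(y)\,dy .
\]
Consider the larger label that records $\Lambda$, the coin and, on heads, both $Z$ and $Z'$. Its affinity is the same integral with $a$ replaced by $(1+a^2)/2$, and $(1+a^2)/2\ge a$. The label $(\Lambda,W)$ is a function of the larger one, so (i) is preserved.

\custompar{The label is spread in every direction} Fix a unit $\theta\in V_b$, and let $m$ be a conditional median of $\ip\theta Z$ given $(Y,\Lambda)$. The events $|\ip\theta Z-m|<1/2$ and $|\ip\theta{Z+\theta}-m|<1/2$ are disjoint. By (i) at stage $b$, their probabilities differ by at most $\sqrt{1-(23/24)^2}<0.3$. The first therefore has probability at most $0.65$. Since a median minimizes mean absolute deviation,
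\begin{equation}\label{eq:spread}
\E\,\ip\theta W_+=\tfrac14\,\E|\ip\theta{Z'-Z}|\ \ge\ \tfrac14\,\E|\ip\theta Z-m|\ \ge\ \tfrac14\cdot\tfrac{0.35}2\ >\ \tfrac1{24}.
\end{equation}

\custompar{Property (ii)} Let $Q$ have density $q$ with respect to the law of $(Y,\Lambda,W)$, and suppose it preserves the law of $(\Lambda,W)$. Extend $Q$ to all the variables above by weighting their joint law with $q(Y,\Lambda,W)$. Put $y=\E_QY$ and $c=\E_QZ$. For a unit $\theta\in V_b$, let
\[
X^\theta=Y+Z+\mathbf 1[\ip\theta W>0]\,W .
\]
This vector always equals $Y+Z$ or $Y+Z'$. Before weighting, each of these has, jointly with $\Lambda$, the law of $(X,\Lambda)$. So the $Q$-law of $(X^\theta,\Lambda)$ is absolutely continuous with respect to that law, and its label marginal is unchanged. By (ii) at stage $b$,
\[
y+c+w_\theta\in D'_b,\qquad w_\theta=\E_Q\big[\mathbf 1[\ip\theta W>0]\,W\big].
\]
As $Q$ preserves the law of $W$, (\ref{eq:spread}) gives $\ip\theta{w_\theta}\ge1/24$. Thus the closed convex set $(D'_b-y-c)\cap V_b$ has support function at least $1/24$ in every unit direction of $V_b$. It contains $\frac1{24}B(V_b)$, and so $y\in D'_{b-1}$.
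\end{proof}

\subsection{Steering against Gaussian-sized errors}\label{app:gauss}

The next lemma allows much larger errors than a unit vector, provided that they lie in a body chosen by the player. It is a subspace analogue of the induction step in~\cite{ban98}.

\begin{lemma}\label{lem:gauss}
Let a norm on $\R^d$ have Gaussian mean $\ell$, and let $V_1,\dots,V_L$ be mutually orthogonal. There are convex sets $K_0=\{0\}$ and $K_b\subset V_1\oplus\dots\oplus V_b$, on which $\|y\|\le20\ell$ and $|y|\le20\sqrt d$, with the following property. For every $y\in K_{b-1}$ there are $c\in V_b$ and a body $E\subset V_b$ with $\gamma(E)\ge4/5$ and $y+c+E\subset K_b$. In particular, the norm is $20\ell$-steerable.
\end{lemma}

\begin{proof}
Let $\|x\|'=\|x\|+\ell|x|/\sqrt d$, so that $\E\|g\|'\le2\ell$. Let $g_b$ be the projection of $g$ to $V_b$, and define
\[
F_b(y)=\E\Big\|y+10\sum_{j>b}g_j\Big\|',\qquad K_b=\{y\in V_1\oplus\dots\oplus V_b:\ F_b(y)\le20\ell\}.
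\]
Jensen's inequality gives $F_0(0)\le20\ell$ and $F_b(y)\ge\|y\|'$, which yields the stated bounds.

Fix $y\in K_{b-1}$. The convex function $f(z)=F_b(y+z)$ on $V_b$ attains its minimum $m$ at some $z^*$. Put $\Delta=\E f(10g_b)-m=F_{b-1}(y)-m$, and let
\[
E=\{z\in V_b:\ f(10z)\le m+10\Delta\ \text{ and }\ f(-10z)\le m+10\Delta\}.
\]
Markov's inequality gives $\gamma(E)\ge4/5$. For $z\in E$, convexity gives
\[
f(0.9z^*+z)\le0.9\,m+0.1\,(m+10\Delta)=F_{b-1}(y)\le20\ell .
\]
So $c=0.9z^*$ works. Finally $E\supset B(V_b)$, because a slab of half-width $1$ has measure less than $4/5$.
\end{proof}

\subsection{Building the classes}\label{app:classes}

\begin{lemma}\label{lem:classes}
The examples can be partitioned into classes $\cC_k$, $k\in\cK$, with Gram matrices $G_k=\sum_{i\in\cC_k}v_iv_i^\top$, so that:
\begin{enumerate}
\item[(a)] $|\cC_k|\le2dR^{k+1}$;
\item[(b)] $|P_bv_i|\le R^{-10}$ whenever $i\in\cC_k$ and $k\ge b+21$;
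\item[(c)] if $k>3$ is active, then $v_i^\top(G_k+R^{k-2}I)^{-1}v_i\le R^{1-k}$ for all $i\in\cC_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The leverage scores $\tau_i=v_i^\top(G+I)^{-1}v_i$ are positive and sum to at most $d$. Put $i$ in the class of the least $k\in\cK$ with $\tau_i>R^{-k-1}$. Such a $k$ exists because $k_\infty$ is large. Class $k$ now has at most $dR^{k+1}$ members.

Visit the active $k>3$ in decreasing order. While some member of $\cC_k$ violates (c), move it to $\cC_{k-1}$ and update $G_k$. Note that $k-1\in\cK$. Each move multiplies $\det(I+R^{2-k}G_k)$ by less than $1-R^{1-k}$. If (a) holds when class $k$ is visited, this determinant starts at no more than $(1+2dR^3)^d$, and it never falls below $1$. So there are at most $R^{k-1}d\log(1+2dR^3)\le R^k$ moves. This proves (a) for class $k-1$, and (a) and (c) follow by induction.

For (b), we may assume $V_b\ne0$, so that $b+20\in\cK$. Examples only move to lower classes. A member of a class $k\ge b+21$ therefore has $\tau_i\le R^{-b-21}$, and $|P_bv_i|^2\le R^{b+1}\tau_i\le R^{-20}$.
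\end{proof}

\subsection{Rounding one class}\label{app:round}

\begin{lemma}\label{lem:round}
Let $k\in\cK$. Let $h$ be $(k-3)$-linear with $|h|,|h'|\le R^{-7}$, and suppose $h=0$ if $k=3$. Put $x_i(t)=t+\ip{v_i}{h(t)}$. For each cell $I$ of $\Gamma_{k-3}$, let $E_I\subset\R^d$ be a body with $\gamma(E_I)\ge3/4$, given periodically. There are times
\[
T_i\in R^{-k-3}\big(\Z+\tfrac12\big)\qquad(i\in\cC_k),
\]
distinct modulo $1$, for which $e=\sum_{i\in\cC_k}(X_i-x_i)v_i$ satisfies:
\begin{enumerate}
\item[(a)] $e(t)\in R^6\conv\{\pm v_i:i\in\cC_k\}$ for all $t$;
\item[(b)] if $k$ is active, then $e(t)\in C(E_I+\rho B)$ for every cell $I$ and every $t\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
An empty class has $e=0$ and is skipped. All sums are over $\cC_k$ unless stated otherwise.Write $M=R^{k-3}$, $t_m=m/M$ and $\Pi=\conv\{\pm v_i:i\in\cC_k\}$. Steps 1 and 2 choose the values $X_i(t_m)$. For $k=3$ we instead take $X_i(m)=m$, so that $e(m)=0$, and go directly to Step 3.

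\custompar{Step 1: a coarse schedule} Let $\phi_i=(1,v_i,v_iv_i^\top)$, a vector of dimension $n=1+d+d^2$, and let $\Pi'=\conv\{\pm\phi_i\}$. We find nondecreasing integer-valued functions $n_i$, with $n_i(t+1)=n_i(t)+1$, such that
\begin{equation}\label{eq:coarse}
\sum_i\big(n_i(t)-x_i(t)\big)\phi_i\in D\,\Pi'\quad\text{for all }t,\qquad D=2d(2n+1)+4d^2n .
\end{equation}
For each of the $2d$ \emph{streams} $s=(l,\pm)$, with $1\le l\le d$, put
\[
p_i^s=\frac{1\pm(v_i)_l}{2d},\qquad \mu_s(t)=t\pm d\,h(t)_l .
\]
Then $p_i^s\ge0$, $\sum_sp_i^s=1$ and $x_i=\sum_s\mu_sp_i^s$. Each $\mu_s$ is increasing, and $|\mu_s(t)-t|\le1$.

Consider the nonnegative arrays $q$ with $\sum_sq_i^s=1$ for all $i$ and $\sum_iq_i^s\phi_i=\sum_ip_i^s\phi_i$ for all $s$. A vertex of this polytope splits at most $2dn$ examples between streams. Assign each example to one stream in its support. The sum $\Phi_s$ of the $\phi_i$ assigned to $s$ then differs from $\sum_ip_i^s\phi_i$ by an element of $2dn\,\Pi'$.

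Order each stream by Fact~\ref{fact:gs}, in the norm with unit ball $\Pi'$. If $i$ is the $j$-th of the $m_s$ examples in stream $s$, put $n_i(t)=\lfloor\mu_s(t)-j/m_s\rfloor+1$. Then $\sum_{i\in s}n_i\phi_i-\mu_s\Phi_s\in(2n+1)\Pi'$. Now (\ref{eq:coarse}) follows from
\[
\sum_i(n_i-x_i)\phi_i=\sum_s\Big(\sum_{i\in s}n_i\phi_i-\mu_s\Phi_s\Big)+\sum_s(\mu_s-t)\Big(\Phi_s-\sum_ip_i^s\phi_i\Big).
\]

\custompar{Step 2: the grid points} Fix $m$ and let $t^\pm=t_m\pm1/(2M)$. Let $S=S_m$ be the set of $i$ with $n_i(t^+)-n_i(t^-)=1$; for the other $i$ this difference is $0$. Every $x_i$ has slope in $[1/2,2]$. The first and last components of (\ref{eq:coarse}) therefore give
\[
|S|\le\frac{2|\cC_k|}M+2D\le\frac{R^5}2,\qquad
H:=\sum_{i\in S}v_iv_i^\top+RI\ \succeq\ \frac{G_k}{2M}+(R-2D)I\ \succeq\ \frac{G_k+R^{k-2}I}{2M}.
\]
Define
\[
w=\sum_i\Big(x_i(t_m)-\frac{n_i(t^-)+n_i(t^+)}2\Big)v_i .
\]
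Each $x_i(t_m)$ is within $R^{-7}/M$ of the average of $x_i(t^-)$ and $x_i(t^+)$, and $|\cC_k|R^{-7}/M\le1$. Hence $w\in(D+1)\Pi$ by (\ref{eq:coarse}).

We set $X_i(t_m)=n_i(t^-)+\chi_i$, where $\chi_i\in\{0,1\}$ on $S$ and $\chi_i=0$ elsewhere. For any such choices, $X_i(t_m)$ is nondecreasing in $m$, and
\begin{equation}\label{eq:cut}
e(t_m)=\sum_{i\in S}\big(\chi_i-\tfrac12\big)v_i-w\ \in\ R^5\,\Pi .
\end{equation}
If $k$ is not active, take $\chi=0$. If it is active, Lemma~\ref{lem:classes}(c) gives $v_i^\top H^{-1}v_i\le2R^{-2}$ for every $i\in\cC_k$. Consequently $w^\top H^{-1}w\le2(D+1)^2R^{-2}$. Put $\alpha_i=v_i^\top H^{-1}w$. Using Cauchy--Schwarz and $H\succeq RI$,
\[
|\alpha_i|\le\frac{2(D+1)}{R^2}\le\frac12,\qquad
\Big|\sum_{i\in S}\alpha_iv_i-w\Big|=|RH^{-1}w|\le\frac{\sqrt2\,(D+1)}{\sqrt R}\le1 .
\]
Let $I,I'$ be the cells meeting at $t_m$, so that $\gamma(E_I\cap E_{I'})\ge1/2$. Round the numbers $\frac12+\alpha_i$ to $\chi_i$ by Fact~\ref{fact:ban}(a). Then
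\begin{equation}\label{eq:cutfine}
e(t_m)\in C(E_I\cap E_{I'})+B .
\end{equation}

\custompar{Step 3: inside a cell} Let $I=[t_m,t_{m+1}]$, and let $W$ be the set of examples whose count increases across $I$. Each example belongs to one such set per period. We have $|W|\le R^5$, either because $W\subset S_m\cup S_{m+1}$ or because $k=3$. Order $W$ by Fact~\ref{fact:ban}(b) with the body $E_I$. Cut $I$ into $|W|$ equal slots, each of length at least $R^{-k-2}$. Let the $j$-th example jump at a point of $R^{-k-3}(\Z+\frac12)$ in the interior of the $j$-th slot. This determines $T_i$ modulo $1$, and the values $X_i(t_m)$ determine its integer part.

Take $t=(1-\lambda)t_m+\lambda t_{m+1}\in I$, and let $W'\subset W$ be the examples that have jumped by time $t$. Since each $x_i$ is affine on $I$,
\[
e(t)=(1-\lambda)e(t_m)+\lambda e(t_{m+1})+\Big(\sum_{i\in W'}v_i-\lambda\sum_{i\in W}v_i\Big).
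\]
The last term lies in $R^5\Pi$, so (\ref{eq:cut}) gives (a). Also $|W'|$ is within $1$ of $\lambda|W|$. The last term is thus within distance $1$ of a centered prefix sum of $W$, and it lies in $C(E_I+\rho B)$. With (\ref{eq:cutfine}), this gives (b).
\end{proof}

\subsection{Bounding the residual}\label{app:ramp}

Each $r_i$ has length at most $1$, but ramps from many classes can be in progress at once. The side on which a ramp lies fixes the sign of its residual, and this choice is enough.

\begin{lemma}\label{lem:ramp}
Suppose that the times of each class $k$ lie in $R^{-k-3}(\Z+\frac12)$ and are distinct modulo $1$. The signs $\sigma_{i,b}$ of class $k$ can be chosen, using only the classes up to $k$, so that $\|r(t)\|\le C\ell$ for all $t$.
\end{lemma}

\begin{proof}
Distances in time are taken modulo $1$. For $i\in\cC_k$, let
\[
A_i(t)=\{b\ge k-20:\ \operatorname{dist}(t,T_i)\le R^{-s(k,b)}\}.
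\]
Call $i$ \emph{alive} at $t$ if $\operatorname{dist}(t,T_i)\le R^{-k-6}$. In that case $A_i(t)$ is an interval of integers beginning at $k-20$, and otherwise it is empty. We have
\[
r_i(t)=\sum_{b\in A_i(t)}\lambda_{i,b}(t)\,\sigma_{i,b}P_bv_i,\qquad 0\le\lambda_{i,b}\le1 .
\]
For a set $A$ of indices, write $P_A=\sum_{b\in A}P_b$.

\custompar{The ramps are nested} At most one member of each class is alive at any time. Take $i\in\cC_k$ and $i'\in\cC_{k'}$ with $k<k'$, and let $J$ be the interval on which $i'$ is alive. Since $R$ is even, $T_i\in\Gamma_{k'+3}$, whereas $T_{i'}$ is the midpoint of a cell of that grid. So the condition $\operatorname{dist}(t,T_i)\le R^{-s}$ does not change on $J$ when $s\le k'+3$, and it fails on $J$ when $s>k'+3$. It follows that:
\begin{itemize}
\item $A_i$ is constant on $J$, and its elements there satisfy $b\le k'+18$;
\item $|r_i(t)-r_i(T_{i'})|\le R^{k'+3}R^{-k'-6}=R^{-3}$ for $t\in J$.
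\end{itemize}
In particular, a fixed $b$ lies in $A_i(t)$ for at most $40$ examples $i$. Such an example either has its class in $[b-18,b+20]$, or has the largest class below $b-18$ among those alive.

\custompar{Choosing the signs} Take the nonzero $\vartheta_j$ of Fact~\ref{fact:tal}. Let $\theta$ range over the vectors $\pm\sqrt{\log(j+1)}\,\vartheta_j/|\vartheta_j|$, with weights $\omega_\theta=\frac12(j+1)^{-2}$. The weights sum to at most $1$.

The \emph{parent} of $i'\in\cC_{k'}$ is the example of largest class below $k'$ that is alive at $T_{i'}$. If there is none, put $\omega^{i'}_\theta=\omega_\theta$. If the parent is $i$, put
\[
\omega^{i'}_\theta=\omega^i_\theta\exp\Big(\ip\theta{r_i(T_{i'})}-5\,|P_{A_i(T_{i'})}\theta|^2\Big).
\]
For $i\in\cC_k$, choose $\sigma_{i,b}$ so that
\begin{equation}\label{eq:side}
\sigma_{i,b}\sum_\theta\omega^i_\theta\;\mathbf 1\big[\,|P_{[k-20,b]}\theta|\le\tfrac12\,\big]\,\ip\theta{P_bv_i}\le0 .
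\end{equation}
We claim that, for every $t$,
\begin{equation}\label{eq:potential}
\sum_\theta\omega^i_\theta\exp\Big(\ip\theta{r_i(t)}-5\,|P_{A_i(t)}\theta|^2\Big)\le\sum_\theta\omega^i_\theta .
\end{equation}
Fix $\theta$, and put $x=\ip\theta{r_i(t)}$ and $\tau=|P_{A_i(t)}\theta|$, so that $|x|\le\tau$. Let $x'$ be the part of $x$ that comes from bands with $|P_{[k-20,b]}\theta|\le1/2$. Then $|x'|\le1/2$. If $\tau\le1/2$, then $x'=x$ and $e^{x-5\tau^2}\le e^{x-x^2}\le1+x'$. If $\tau>1/2$, then $e^{x-5\tau^2}\le e^{-3/4}\le1+x'$. By (\ref{eq:side}) and $\lambda_{i,b}\ge0$, the $\omega^i$-weighted sum of $x'$ is nonpositive. This proves (\ref{eq:potential}).

\custompar{The bound} Fix $t$, and list the examples alive at $t$ as $i_1,\dots,i_m$ in increasing order of class. By nesting, $i_1$ has no parent and $i_a$ is the parent of $i_{a+1}$. Put
\[
\hat r=\sum_{a<m}r_{i_a}(T_{i_{a+1}})+r_{i_m}(t).
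\]
Then $|r(t)-\hat r|\le|\cK|R^{-3}\le1$. Apply (\ref{eq:potential}) along the chain, and recall that each band is used at most $40$ times. We obtain $\sum_\theta\omega_\theta\exp(\ip\theta{\hat r}-200|\theta|^2)\le1$. Each term is at most $1$, so
\[
|\ip{\vartheta_j}{\hat r}|\le203\sqrt{\log(j+1)}\,|\vartheta_j|\le C\ell .
\]
Fact~\ref{fact:tal} now bounds both $\|\hat r\|$ and $\|r(t)-\hat r\|$ by $C\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:infty} and~\ref{cor:all}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion is in Lemma~\ref{lem:gauss}. For the first, we complete the construction of Section~\ref{sec:full}. Let $\kappa$ be a large absolute constant, fixed in (\ref{eq:noise}) below.

\custompar{The invariant} Split the bands $b\ge25$, up to the last nonzero one, into $51$ sequences according to $b\bmod51$. For each sequence take the sets $K_b$ of Lemma~\ref{lem:gauss} and the sets $D_b$ of Definition~\ref{def:steer}, indexed by the band. We construct $(b+26)$-linear functions $U_b,W_b$ such that, for all $t$,
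\begin{equation}\label{eq:invariant}
\sum_{\substack{25\le j\le b\\ j\equiv b\ (\mathrm{mod}\ 51)}}(a_j+\xi_j)=\kappa\,(U_b+\rho W_b),\qquad U_b(t)\in K_b,\qquad W_b(t)\in D_b .
\end{equation}
We put $U_b=W_b=0$ for $b<25$.

\custompar{The steering term} Let $b\ge25$. The functions $U_{b-51}$ and $W_{b-51}$ are $(b-25)$-linear. At each $t\in\Gamma_{b-25}$, choose $u(t),w(t)\in V_b$ and a body $E(t)\subset V_b$ of measure at least $4/5$ such that
\begin{equation}\label{eq:reply}
U_{b-51}(t)+u(t)+E(t)\subset K_b,\qquad W_{b-51}(t)+w(t)+B(V_b)\subset D_b .
\end{equation}
Extend $u$ and $w$ by linear interpolation, and put $a_b=\kappa(u+\rho w)$. By orthogonality, $|u|\le20\sqrt d$ and $|w|\le204\sqrt d$, so $|a_b|\le R$.

For a cell $J=[t,t']$ of $\Gamma_{b-25}$, put $E_{b,J}=E(t)\cap E(t')$. It has measure at least $3/5$. By convexity, (\ref{eq:reply}) holds at every point of $J$ with $E_{b,J}$ in place of $E(t)$.

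For $b<25$, put $a_b=0$, $J=\R$ and $E_{b,J}=\{z\in V_b:\|z\|\le5\ell\}$. This body has measure at least $4/5$ by Markov's inequality.

\custompar{The input to Lemma~\ref{lem:round}} Let $I$ be a cell of $\Gamma_{k-3}$. For each of the at most $41$ nonzero bands with $|k-b|\le20$, the cell $I$ lies in a single $J$. The body $E_{b,J}$ contains $\frac12B(V_b)$. Hence $9E_{b,J}\supset E_{b,J}+4B(V_b)$, and $9E_{b,J}$ has measure at least $1-e^{-8}$. Let $E_I$ be the intersection of the sets $P_b^{-1}(9E_{b,J})$ with a ball so large that $\gamma(E_I)\ge3/4$.

These bodies, and the function $h_k$, involve only $\xi_j$ with $j\le k-31$ and $\tilde e_{k',b}$ with $k'\le k-11$. They are therefore determined by the classes up to $k-11$, and the construction is not circular.

We check the hypotheses on $h_k$ inductively. For a class $k'$ that has been processed, $\tilde e_{k',b}$ is $s(k',b)$-linear. At most one member of the class has a ramp in progress at any time, so
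\begin{equation}\label{eq:smooth}
|\tilde e_{k',b}-P_be_{k'}|\le1,\qquad|\tilde e_{k',b}|\le R^6+1 .
\end{equation}
By (\ref{eq:control}), $c_b$ vanishes for $b<24$. For $b\ge24$ it is $(b-15)$-linear, and $|c_b|\le R+|\cK|(R^6+1)\le R^7$. On $V_b$, the operator $G^{-1}$ has norm at most $2R^{-b}$. Thus $h_3=0$, the function $h_k$ is $(k-3)$-linear, and
\[
|h_k|\le2dR^{-17}\le R^{-7},\qquad|h_k'|\le\sum_{V_b\ne0}2R^{-b}\cdot2R^7\cdot R^{b-15}\le4dR^{-8}\le R^{-7}.
\]

\custompar{Restoring the invariant} For a nonzero band, every class in the sum defining $\xi_b$ is active. Lemma~\ref{lem:round}(b) and (\ref{eq:smooth}) give an absolute constant $\kappa$ with
\begin{equation}\label{eq:noise}
\xi_b(t)\in\kappa\big(E_{b,J}+\rho B(V_b)\big)\qquad(t\in J).
\end{equation}
The function $\xi_b$ is $(b+26)$-linear. Let $b\ge25$. At each $t\in\Gamma_{b+26}$, pick a cell $J\ni t$ and write $\xi_b(t)=\kappa(\zeta+\rho\eta)$ with $\zeta\in E_{b,J}$ and $\eta\in B(V_b)$. Set
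\[
U_b(t)=U_{b-51}(t)+u(t)+\zeta,\qquad W_b(t)=W_{b-51}(t)+w(t)+\eta,
\]
and interpolate linearly. Then (\ref{eq:invariant}) holds at the grid points by (\ref{eq:reply}), and between them by convexity.

\custompar{Summing the errors} Since $\sum_iv_i=0$ and $\sum_kG_k=G$,
\[
y=\sum_ke_k+\sum_kG_kh_k=\sum_ke_k+\sum_bc_b-\sum_{b\ge24}\ \sum_{k\le b-11}G_kG^{-1}c_b .
\]
By Lemma~\ref{lem:classes}(a), the double sum has length at most $d\cdot4dR^{-10}\cdot2R^7\le1$. By (\ref{eq:residual}),
\[
\sum_ke_k=r+\sum_b\ \sum_{k\le b+20}\tilde e_{k,b}+\sum_b\ \sum_{k\ge b+21}P_be_k .
\]
By Lemmas~\ref{lem:classes}(b) and~\ref{lem:round}(a), the last double sum has length at most $d\,|\cK|\,R^{-4}\le1$. Substituting (\ref{eq:control}),
\[
\Big|\,y-r-\sum_b(a_b+\xi_b)\Big|\le2 .
\]
By (\ref{eq:invariant}), each of the $51$ sequences of bands contributes at most $\kappa(20\ell+\rho\beta)$ to the norm. By (\ref{eq:noise}), each of the $25$ remaining bands contributes at most $\kappa(5\ell+\rho\beta)$. With Lemma~\ref{lem:ramp}, we conclude that $\|y(t)\|\le C(\ell+\rho\beta)$ for all $t$.

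The times $T_i$ are distinct and nonzero modulo $1$, because different classes use disjoint sets of non-integer times. Sorting by them gives an order whose prefix sums are $y(t)-y(0)$. Since $\rho\le C\sqrt{\log(2d)}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infty}]
Let $U:\R^d\to\R^n$ be an isometry onto the span of the $z_j$, and put $\|x\|=\|Ux\|_\infty$. The rows $u_j$ of $U$ satisfy $|u_j|\le1$ and $\sum_j|u_j|^2=d$. With $p=2+\log d$,
\[
\ell\le\Big(\sum_j\E|\ip{u_j}g|^p\Big)^{1/p}\le\sqrt p\;d^{1/p}\le C\sqrt{\log(2d)} .
\]
Given orthogonal subspaces of $\R^d$, apply Theorem~\ref{thm:cube} to their images under the isometry $x\mapsto(Ux,x)/\sqrt2$, and pull the chain back. On its last set, both $\|Ux\|_\infty$ and $\|x\|_\infty$ are at most $144\sqrt2<204$. So the norm is $204$-steerable, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
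For the upper bound, take $S$ from Fact~\ref{fact:dntt}. Apply Theorem~\ref{thm:main} to the vectors $S^{-1}z_j\in B$ and the norm $x\mapsto\|Sx\|_Q$. This gives $\herd(z;\|\cdot\|_Q)\le C\sqrt{\log(2d)}\,\E\|Sg\|_Q\le C\log^3(2d)\vb(A,Q)$.

For the lower bound, add a zero vector if necessary to make $N$ even, and take an optimal order. Give the first half the sign $+1$ and the second half the sign $-1$. The signed sum is twice the centered prefix sum at $N/2$, so its norm is at most $2\herd(A,Q)$.
\end{proof}

\end{document}
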